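# Limits of global convergence in direct homography estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient observer of Bouazza, van Goor, Mahony and Hamel estimates a homography from image intensities and is known to converge locally. This paper studies how much of $\mathbf{SL}(3)$ it can attract. For smooth perspective images, modelled on the projective plane and compared over a compact window in front of the camera, almost global convergence generically fails. For an open dense set of such images, with any number of channels, an open set of initial errors diverges like $t^{2/3}$. When the window is the whole sphere, we give an explicit three-channel image for which the same observer converges almost globally. For that window we also construct smooth grayscale images whose basins contain any prescribed compact set that avoids a fixed closed null set.

## 1 Introduction

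Two views of a plane differ by a homography, and homographies form the Lie group $\mathbf{SL}(3)$. Direct methods estimate a homography by comparing intensities, without matching features [2, 3]. Their usual weakness is the need for a good initial guess.

Nonlinear observers on $\mathbf{SL}(3)$ have been built from reconstructed homographies [4], from points [5], and from points and lines [6]. Hua et al. [5, Remark 1] consider an analytic description of the boundary of their observer's basin to be probably impossible. Bouazza et al. [1] introduced an observer driven by intensities and showed local asymptotic stability.

In image registration, Vural and Frossard [7] bound the range of translations from which descent succeeds. Schröter et al. [8] show that critical points of registration costs are generically non-degenerate. Other authors learn feature images that shape the cost near the solution [9, 10]. We know of no earlier result on whether a suitable image can make the observer of [1] converge almost globally.

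Almost global convergence is the most one can ask. The basin of an asymptotically stable equilibrium is contractible [11], whereas $\mathbf{SL}(3)$ retracts onto $\mathbf{SO}(3)$. We prove three results.

1. For a generic smooth perspective image and a compact window in front of the camera, an open set of initial errors diverges (Theorem 1). No change of gain or metric restores convergence.
2. For the colour image $x\mapsto x$ on the whole sphere, almost every initial error converges (Theorem 2).
3. On the whole sphere, every compact set avoiding a fixed closed null set lies in the basin of some smooth grayscale image (Theorem 3).

The obstruction comes from a sign. Pixel coordinates do not distinguish $x$ from $-x$, so the group approaches each rank-two warp from two sides. At the best singular warp, the cost generically has a nonzero normal derivative, and one of the two sides is then a trap.

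Section 2 recalls the observer and extends its cost to singular matrices. Section 3 treats perspective images, and Section 4 gives the two constructions. Section 5 states what remains open.

## 2 Preliminary material

### 2.1 Notation

The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$. The area measure $dx$ on $\mathbb S^2$ has total mass one, and $\Pi_x=I_3-xx^\top$. Null sets in $\mathbf{SL}(3)$ refer to its Haar measure $\mu$. We write $a\asymp b$ when $a/b$ lies between positive constants. The letter $c$ denotes positive constants that may change from line to line.

A matrix with $\det A\ge0$ has a singular value decomposition $A=U\Sigma V^\top$, with $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$ and $U,V\in\mathbf{SO}(3)$. The columns of $U$ and $V$ are $u_i$ and $v_i$. Where $\sigma_2>\sigma_3$, the matrix
$$N(A):=u_3v_3^\top$$
is well defined and continuous. At rank two it equals $\operatorname{cof}(A)/(\sigma_1\sigma_2)$. There it is the unit normal to $\{\det=0\}$, and $N(-A)=N(A)$.

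### 2.2 Images and the Direct Observer

An *image* with $k$ channels is a smooth map $f:\mathbb S^2\to\mathbb R^k$, extended by $f(y)=f(y/|y|)$. It is a *perspective image* if $f(-x)=f(x)$. This models a function of the pixel coordinates $(x_1,x_2)/x_3$ that is defined on the whole projective plane, so that every warp makes sense. A *window* $\mathcal X\subseteq\mathbb S^2$ is the closure of a nonempty open set.

For $\dot H=HW$ with known group velocity $W$, the observer of [1] is $\dot{\hat H}=\hat HW+\Delta\hat H$. Its error $E=\hat HH^{-1}$ satisfies $\dot E=\Delta E$. Put $A=E^{-1}$. If $f$ is the reference image, the warped image is $f(Ax)$. The cost and its Euclidean gradient are
$$F(A)=\frac12\int_{\mathcal X}|f(Ax)-f(x)|^2dx,\qquad \nabla F(A)=\int_{\mathcal X}Df(Ax)^\top\big(f(Ax)-f(x)\big)x^\top dx.\tag{1}$$
The correction of [1, Theorem 1], summed over channels and with unit gain, gives
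$$\Delta=A^\top\nabla F(A),\qquad \dot A=-A\Delta,\qquad \dot F=-|\Delta|^2.\tag{2}$$
Changing the gain, or shifting and scaling the intensities into $[0,1]$, only rescales time.

Call $f$ *non-degenerate* if no nonzero $C\in\mathfrak{sl}(3)$ satisfies $Df(x)Cx=0$ on $\mathcal X$. For $k=1$ this is the span condition of [1, Lemma 2]. It says that the Hessian of $F$ at $I_3$ is positive definite on $\mathfrak{sl}(3)$, so that $I_3$ is locally exponentially stable.

### 2.3 The Cost near Singular Matrices

**Lemma 1.** *The cost $F$ is continuous on the nonzero matrices and invariant under positive scaling. On matrices of rank at least two it is $C^1$, with gradient (1). This gradient is locally Hölder with exponent $9/10$ and satisfies $|\nabla F|\le c(\sigma_1\sigma_2)^{-1/2}$. Both $F$ and $\nabla F$ depend continuously on $f\in C^1$, locally uniformly on these respective sets.*

*Proof.* Continuity follows from dominated convergence, since $\ker A$ meets the sphere in a null set. From $|Ax|^2\ge2\sigma_1\sigma_2|v_1^\top x||v_2^\top x|$ we get
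$$\int_{\mathbb S^2}|Ax|^{-p}dx\le c_p(\sigma_1\sigma_2)^{-p/2},\qquad 0<p<2.\tag{3}$$
The case $p=1$ bounds the integral defining $\nabla F$ and gives its continuity in $f$. With Fubini's theorem along segments, it also shows that this integral is the gradient.

The function $g(y)=Df(y)^\top(f(y)-f(x))$ is smooth and homogeneous of degree $-1$. Hence
$$|g(y)-g(y')|\le c|y-y'|^{9/10}\big(|y|^{-19/10}+|y'|^{-19/10}\big).$$
Apply (3) with $p=19/10$. ∎

**Proposition 1.** *For every image and window, solutions exist for all time and satisfy $\big|\frac{d}{dt}\|E\|^{3/2}\big|\le c$ almost everywhere, where $c$ depends only on the image.*

*Proof.* The function $\|E\|=1/\sigma_3$ is locally Lipschitz in time. Wherever it is differentiable,
$$\frac d{dt}\|E\|=v_3^\top\dot Eu_3=\|E\|\,v_3^\top\Delta v_3=u_3^\top\nabla F(A)\,v_3.\tag{4}$$
Since $\sigma_1\sigma_2=\|E\|$, Lemma 1 bounds this by $c\|E\|^{-1/2}$. Bounded subsets of $\mathbf{SL}(3)$ are relatively compact, so solutions are complete. ∎

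Recovery from a large error therefore takes time at least of order $\|E(0)\|^{3/2}$, for every image.

## 3 Divergence for perspective images

Let $Z$ be the compact set of singular matrices of unit norm. Put $m=\min_ZF$, and let $Z_*\subseteq Z$ be the set of minimisers. Consider the following conditions.

- **(a)** Every matrix in $Z_*$ has rank two.
- **(b)** $\nabla F$ has no zero on $Z_*$.

### 3.1 A Trapping Region

**Lemma 2.** *Let $f$ be a perspective image satisfying (a) and (b) for some window. There are $\gamma>0$ and a nonempty open set $\mathcal T\subset\mathbf{SL}(3)$, with $I_3\notin\overline{\mathcal T}$, such that:*

1. *$F<m+\gamma$ on $\mathcal T$, and no continuous path leaves $\mathcal T$ while $F<m+\gamma$;*
2. *every solution with $A(0)\in\mathcal T$ has $\|E(t)\|\asymp t^{2/3}$ as $t\to\infty$, and all limit points of $A/|A|$ have rank two.*

*Proof.* A point of $Z_*$ minimises $F$ over all nonzero singular matrices, so $\nabla F$ is a multiple of $N$ there. By (b), $\langle\nabla F,N\rangle\ne0$ on $Z_*$.

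Since $f$ is even, $F(-A)=F(A)$. Thus $Z_*=-Z_*$, and $\langle\nabla F,N\rangle$ changes sign under $A\mapsto-A$. The subset $Z_+\subset Z_*$ on which it is positive is therefore compact and nonempty.

Choose $\delta,c_0>0$ such that $\sigma_2>\sigma_3$ and $\langle\nabla F,N\rangle\ge c_0$ at every matrix with $\det\ge0$ within distance $2\delta$ of $Z_+$. Define the compact set
$$\mathcal W=\{A:\ |A|=1,\ \det A\ge0,\ \operatorname{dist}(A,Z_+)\le\delta\}.$$
For $A\in\mathcal W$ we have $\sigma_3\le\delta$. The segment from $A$ to the singular matrix $A-\sigma_3N(A)$ stays within $2\delta$ of $Z_+$, and $N$ is constant on it. Hence
$$F(A)\ge m+c_0\sigma_3.$$
So $F>m$ on $\mathcal W\setminus Z_+$. By compactness there is $\gamma>0$ such that $F\ge m+\gamma$ on the part of $\mathcal W$ at distance exactly $\delta$ from $Z_+$. Set
$$\mathcal T=\{A\in\mathbf{SL}(3):\ \operatorname{dist}(A/|A|,Z_+)<\delta,\ F(A)<m+\gamma\}.$$
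This set is open and has property 1. It contains a positive multiple of $A_0+\varepsilon N(A_0)$ for $A_0\in Z_+$ and small $\varepsilon>0$. Its closure omits $I_3$ because $\sigma_2>\sigma_3$ on $\mathcal W$.

By (2), $\mathcal T$ is forward invariant. On it, $|A|\asymp(\sigma_1\sigma_2)^{1/2}=\|E\|^{1/2}$. Equation (4) and homogeneity give
$$\frac d{dt}\|E\|\ge \frac{c_0}{|A|}\ge c\|E\|^{-1/2}.$$
Together with Proposition 1, this proves the growth rate. Finally, $\sigma_3/|A|\to0$ while $A/|A|$ stays in $\mathcal W$, so the limit points have rank two. ∎

### 3.2 Generic Images

Let $\mathcal P$ be the space of perspective images with $k$ channels, with the $C^\infty$ topology.

**Lemma 3.** *If $\mathcal X\subset\{x_3>0\}$, the non-degenerate images satisfying (a) and (b) form an open dense subset of $\mathcal P$.*

*Proof.* By Lemma 1, the minimisers for a nearby image lie near $Z_*$. So (a) is an open condition, and so is the conjunction of (a) and (b). Non-degeneracy is also open. We prove density in three steps.

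*Step 1: condition (a) is dense.* Let $\bar f$ be the mean of $f$ on $\mathcal X$. After an arbitrarily small perturbation, we may assume that:

- $f(\mathcal X)$ lies in no affine hyperplane of $\mathbb R^k$;
- $Df(v)\ne0$ at some $v\in\mathbb S^2$ minimising $|f(v)-\bar f|$.

The first property is open and dense. For the second, make the first channel a Morse function on the projective plane. If $k\ge2$, perturb the second channel so that its differential is nonzero at the finitely many critical points of the first. If $k=1$, add a small even bump that meets $\mathcal X$ and avoids the critical points. This moves $\bar f$ off the critical values, and $f$ attains the value $\bar f$.

For a rank-one matrix, evenness gives $F(uw^\top)=\frac12\int_{\mathcal X}|f(u)-f(x)|^2dx$, which is least at $u=v$. If (a) fails, then $F(vw^\top)=m$ for every $w\ne0$.

Take $w=(s_1,s_2,1)^\top$ with $s$ small, so that $w^\top x>0$ on $\mathcal X$. For any $b$, the matrix $vw^\top+\varepsilon be_3^\top$ is singular. The derivative of its cost at $\varepsilon=0$ must therefore vanish:
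$$\int_{\mathcal X}\frac{(f(v)-f(x))^\top Df(v)b}{1+s_1x_1/x_3+s_2x_2/x_3}\,dx=0.$$
Differentiating repeatedly in $s$ shows that the numerator is orthogonal to every polynomial in $(x_1,x_2)/x_3$. By the Weierstrass theorem it vanishes on $\mathcal X$. The first property then gives $Df(v)b=0$ for all $b$, contradicting the second.

*Step 2: a rigid first channel.* Call a scalar image $f_1$ *rigid* if the following holds for every plane $P$ through the origin: the only linear maps $B:P\to\mathbb R^3$ with $Df_1(y)By=0$ on $P\setminus\{0\}$ are multiples of the inclusion. We claim that almost every homogeneous polynomial of even degree $d\ge8$ restricts to a rigid image on $\mathbb S^2$.

On the unit circle of $P$, the equation reads $g'b_t+pb_n=0$. Here $g$ and $p$ are the restriction and the normal derivative of $f_1$. The functions $b_t$ and $b_n$ are the components of $By$ along the circle and normal to $P$. They are trigonometric polynomials, and both vanish identically only for multiples of the inclusion.

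As $f_1$ varies, $g$ and $p$ range independently over binary forms of degrees $d$ and $d-1$. Each nontrivial pair $(P,B)$ thus imposes at least $d$ linear conditions on $f_1$. Modulo scaling and the inclusion, these pairs form a family of dimension $2+4=6<d$. The non-rigid polynomials therefore form a semialgebraic set of positive codimension, which proves the claim.

Even polynomials are dense in $\mathcal P$, and on the sphere each agrees with a homogeneous one of any large even degree. Since (a) is open, we may assume that $f$ satisfies (a) and has a rigid polynomial first channel $f_1$. Such an $f$ is non-degenerate. Indeed, if $Df_1(x)Cx=0$ on $\mathcal X$, then this holds everywhere by analyticity, and $C$ is scalar on every plane.

*Step 3: condition (b).* Fix $A\in Z$ of rank two. By homogeneity, $\nabla F_{f+h}(A)$ lies in the eight-dimensional space $A^\perp$ for every $h\in\mathcal P$. We claim that its derivative in $h$ at $h=0$ maps onto $A^\perp$.

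Let $B$ be orthogonal to the range of this derivative. For every $h$ vanishing near the great circle $\mathbb S^2\cap\operatorname{range}A$, formula (1) gives
$$\int_{\mathcal X}h(x)^\top Df(Ax)Bx\,dx=0.$$
Hence $Df_1(Ax)Bx=0$ on an open set, and by analyticity for all $x\notin\ker A$. Write $x=x'+tv_3$ with $x'\perp v_3$. Then both $Df_1(Ax')Bx'$ and $Df_1(Ax')Bv_3$ vanish.

Rigidity on $P=\operatorname{range}A$ gives $Bx'=\lambda Ax'$ for a constant $\lambda$. Applied to the map $y\mapsto(u_1^\top y)Bv_3$, which has rank at most one, it also gives $Bv_3=0$. So $B=\lambda A$, proving the claim.

By (a), $Z_*$ has a compact neighbourhood $Z'$ in $Z$ consisting of rank-two matrices. By compactness, one finite-dimensional space $\mathcal H\subset\mathcal P$ makes the derivative onto at every $A\in Z'$. The maps $h\mapsto\nabla F_{f+h}(A)$ are quadratic with uniformly bounded coefficients. On a small ball of $\mathcal H$ they are therefore submersions, uniformly in $A\in Z'$. Within this ball, the set where $|\nabla F_{f+h}(A)|\le r$ has measure $O(r^8)$.

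The rank-two part of $Z$ is a manifold of dimension seven. Cover $Z'$ by $O(\varepsilon^{-7})$ balls of radius $\varepsilon$ centred in $Z'$. If $\nabla F_{f+h}$ vanishes on $Z'$ within one ball, Lemma 1 makes it $O(\varepsilon^{9/10})$ at the centre. The set of $h$ for which it has a zero on $Z'$ thus has measure
$$O(\varepsilon^{-7}\varepsilon^{72/10})\longrightarrow0.$$
For small $h$, all minimisers of $F_{f+h}$ on $Z$ lie in $Z'$. Almost every small $h$ therefore gives (a), (b) and non-degeneracy. ∎

**Theorem 1.** *Fix $k\ge1$ and a window $\mathcal X\subset\{x_3>0\}$. For an open dense set of perspective images, $E=I_3$ is locally exponentially stable, yet a nonempty open set of initial errors satisfies $\|E(t)\|\asymp t^{2/3}$ as $t\to\infty$. In particular, the images for which the observer converges almost globally are nowhere dense in $\mathcal P$.*

*Proof.* Combine Lemmas 2 and 3. ∎

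**Remark 1.** Property 1 of Lemma 2 does not involve the metric. It prevents almost global convergence for every observer with continuous trajectories along which $F$ is nonincreasing. It also covers the observer with velocity estimation in [1, Proposition 2]. There, $F+|\tilde\Gamma|^2/(2k_\Delta k_\Gamma)$ is nonincreasing, where $\tilde\Gamma$ is the velocity error and $k_\Delta,k_\Gamma$ are the gains. The states with $A\in\mathcal T$ at which this function is below $m+\gamma$ form a nonempty open set that no solution leaves.

**Remark 2.** A full field of view does not by itself remove the trap. Take $\mathcal X=\mathbb S^2$ and $f(x)=xx^\top$. Then $F=1-\int(x^\top y)^2dx$ with $y=Ax/|Ax|$. Rank-one matrices have cost $2/3$. If $A$ has rank two and $P$ is the orthogonal projector onto its range, then $(x^\top y)^2\le|Px|^2$. So $m=1/3$, attained exactly at multiples of such projectors. Since $\langle\nabla F(P),N(P)\rangle=-2/3$, Lemma 2 applies.

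## 4 Image design on the sphere

Throughout this section $\mathcal X=\mathbb S^2$, and images may distinguish opposite rays.

### 4.1 A Colour Image with Almost Global Convergence

Let $f(x)=x$. With $y=Ax/|Ax|$,
$$F=1-\varphi,\qquad\varphi(A):=\int x^\top y\,dx,\qquad\nabla F=-\int\frac{\Pi_yxx^\top}{|Ax|}\,dx.\tag{5}$$

**Lemma 4.** *Along every solution, $\Delta\to0$ and $\varphi$ increases to one of the values $1$, $1/2$, $-1/2$, $-\pi/4$. If the limit is $1$, then $A\to I_3$. If it is $1/2$, then $A/|A|$ approaches $\{vv^\top:v\in\mathbb S^2\}$. Moreover, the vector field (2) has divergence $-2\varphi$ with respect to $\mu$.*

*Proof.* For $C\in\mathfrak{sl}(3)$, the field $\xi_C(x)=\Pi_xCx$ on the sphere has divergence $-3x^\top Cx$. Integrating $\langle\Delta,C\rangle=-\int x^\top(\xi_Cy)\,dx$ by parts gives
$$\Delta=\int\big[yx^\top+(x^\top y)(I_3-4xx^\top)\big]dx.\tag{6}$$
This expression is bounded and continuous on all nonzero matrices. Thus $A/|A|$ has bounded speed, and $\Delta$ is uniformly continuous in time. Since $\int_0^\infty|\Delta|^2dt<\infty$, we get $\Delta\to0$.

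We next find the zeros of (6) with $\det A\ge0$. For rank at least two we adapt the trace argument of [5, Theorem 1]. Let $P$ be the orthogonal projector onto the range of $A$. If $A^\top\nabla F=0$, then
$$0=\operatorname{tr}(P\nabla F)=-\int\frac{|\Pi_yPx|^2}{|Ax|}\,dx.$$
So $Ax$ and $Px$ are always parallel, and $A$ is a multiple of $P$. For $A=uv^\top$ with $u,v$ of unit length, the moments $\int|x_1|=\frac12$, $\int|x_1|^3=\frac14$ and $\int|x_1|x_2^2=\frac18$ reduce (6) to $-\frac12v(\Pi_vu)^\top$.

Up to positive scaling, the zeros are therefore $I_3$, the matrices $\pm P$ with $P$ of rank two, and $\pm vv^\top$. The corresponding values of $\varphi$ are $1$, $\pm\pi/4$ and $\pm1/2$. As $\varphi$ is monotone, $A/|A|$ approaches one of these five families.

The limit $\pi/4$ is impossible. At a rank-two projector with unit kernel vector $n$,
$$\langle\nabla F,N\rangle=-\int\frac{(n^\top x)^2}{|Px|}\,dx<0.$$
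By (4), $\|E\|$ would eventually decrease. But a solution that approaches singular matrices has $\|E\|\to\infty$.

Finally, let $C_a$ be an orthonormal basis of $\mathfrak{sl}(3)$, with left-invariant fields $X_a$. These preserve $\mu$, so the field $\sum_a(X_a\varphi)X_a$ in (2) has divergence
$$\sum_aX_a^2\varphi=\int x^\top\sum_a\xi_{C_a}^2y\,dx.$$
The operator $\sum_a\xi_{C_a}^2$ is rotation invariant and annihilates constants. Its principal symbol at $p\perp x$ is $\sum_a(p^\top C_ax)^2=|p|^2$. It is therefore the spherical Laplacian. The coordinate functions have eigenvalue $-2$, so the integral equals $-2\varphi$. ∎

Solutions with limit $1/2$ contract volume. The next lemma confines them to a set that shrinks faster still. Let $R=UV^\top$ be the rotation in the polar decomposition $A=RS$.

**Lemma 5.** *If $\varphi\to1/2$, then $R(t)$ lies within $e^{-t/2+o(t)}$ of the half-turn about $v_1(t)$.*

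*Proof.* Put $Q=V^\top U=V^\top RV$ and $\Lambda=-V^\top\Delta V$, so that $U^\top\dot AV=\Sigma\Lambda$. In the scale-invariant formulas below, normalise $\Sigma$ so that $\sigma_1=1$. By Lemma 4,
$$s:=\sigma_2\to0,\qquad\lambda:=s\log(1/s)\to0,\qquad\rho:=|u_1-v_1|\to0.$$

*Step 1: the correction.* Define $m_j=\int x_j^2|\Sigma x|^{-1}dx$ and $m_{ij}=\int x_i^2x_j^2|\Sigma x|^{-3}dx$. Then $m_1\le1$ and $\sum_i\sigma_i^2m_{ij}=m_j$. From (5),
$$\begin{aligned}\Lambda_{ij}&=\sigma_iQ_{ji}m_j-\sigma_i^2(\sigma_jQ_{ij}+\sigma_iQ_{ji})m_{ij}\qquad(i\ne j),\\ \Lambda_{ii}&=\sigma_iQ_{ii}m_i-\sigma_i^2\sum_j\sigma_jQ_{jj}m_{ij}.\end{aligned}\tag{7}$$

Use $z=x_1$ and the azimuth $\psi$ as coordinates. Then $dx=dz\,d\psi/4\pi$ and $|\Sigma x|^2=z^2+(1-z^2)b^2$, where $s|\cos\psi|\le b(\psi)\le s$. As $b\to0$,
$$\int_{-1}^1\frac{1-z^2}{|\Sigma x|}\,dz\asymp\log\frac1b,\qquad\int_{-1}^1\frac{(1-z^2)^2b^2}{|\Sigma x|^3}\,dz\to2.$$
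Integrating in $\psi$ gives, for $j=2,3$,
$$m_j\asymp\log(1/s),\qquad m_j-m_{1j}=\sigma_2^2m_{2j}+\sigma_3^2m_{3j}\to\tfrac12.\tag{8}$$
For $j,l\in\{2,3\}$, the entries $Q_{1j}$ and $Q_{j1}$ are $O(\rho)$. Hence
$$\Lambda_{1j}=\tfrac12Q_{j1}+o(\rho),\qquad\Lambda_{j1}=o(\rho),\qquad\Lambda_{jl}=O(\lambda).\tag{9}$$
Since $\operatorname{tr}\Lambda=0$, it follows that $|\Delta|=O(\rho+\lambda)$.

*Step 2: the leading singular vectors.* Differentiating the top eigenvectors of $A^\top A$ and $AA^\top$ gives
$$v_j^\top\dot v_1=\frac{\Lambda_{1j}+\sigma_j^2\Lambda_{j1}}{1-\sigma_j^2},\qquad u_j^\top\dot u_1=\frac{\sigma_j(\Lambda_{1j}+\Lambda_{j1})}{1-\sigma_j^2}.$$
Thus $\dot v_1=\frac12\Pi_{v_1}u_1+o(\rho)$ and $\dot u_1=o(\rho)$. So $\frac d{dt}\rho^2=-(1+o(1))\rho^2$, and
$$\rho\le e^{-t/2+o(t)}.$$
The solution is unbounded, so $\int^\infty|\Delta|\,dt=\infty$. Hence $\int^\infty\lambda\,dt=\infty$.

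*Step 3: the rotation angle.* Let $(q_0,q_1,q_2,q_3)$ be a unit quaternion of $Q$. Its scalar part is also that of $R$, and we choose it smoothly in time. We have
$$q_2^2+q_3^2=\rho^2/4,\qquad Q_{32}=2q_0q_1+O(\rho^2),\qquad Q_{23}=-2q_0q_1+O(\rho^2).$$
Differentiating $A=RS$ gives $\dot R=U\omega V^\top$, where
$$\omega_{ij}=\frac{\sigma_i\Lambda_{ij}-\sigma_j\Lambda_{ji}}{\sigma_i+\sigma_j}.$$
Hence $\dot q_0=\frac12(q_1\omega_{23}+q_2\omega_{31}+q_3\omega_{12})$. By (9), the last two terms are $O(\rho^2)$. By (7), $\omega_{23}=2aq_0q_1+O(\rho^2)$, where
$$a=\frac{\sigma_2^2m_3+\sigma_3^2m_2-(\sigma_2^3-\sigma_3^3)(\sigma_2-\sigma_3)m_{23}}{\sigma_2+\sigma_3}.$$
By (8), the subtracted term is $O(s^2)$, so $a\asymp\lambda$. For large $t$ we obtain
$$\dot q_0=a\,q_0(1-q_0^2)+\zeta(t),\qquad a>0,\quad\int^\infty a\,dt=\infty,\quad|\zeta|\le e^{-t+o(t)}.$$

Suppose that $|q_0(t_0)|>\int_{t_0}^\infty|\zeta|\,dt$ at some large time $t_0$, and choose the sign so that $q_0(t_0)>0$. Then $q_0$ stays bounded away from zero, and $q_0-\int_{t_0}^t\zeta$ is nondecreasing. So $q_0$ converges, and $\int^\infty a\,dt=\infty$ forces the limit to be $1$. Thus $Q\to I_3$, and (7) and (8) give
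$$\Lambda_{33}=\sigma_3\big[(1+o(1))m_3-O(1)\big]>0$$
for large $t$. By (4), $\|E\|$ eventually decreases, which is a contradiction.

Therefore $|q_0|\le e^{-t+o(t)}$. Together with the bound on $\rho$, this puts $Q$ within $e^{-t/2+o(t)}$ of $\operatorname{diag}(1,-1,-1)$. ∎

**Theorem 2.** *For the three-channel image $f(x)=x$ and the window $\mathbb S^2$, the equilibrium $E=I_3$ is locally exponentially stable and attracts every initial error outside a null set.*

*Proof.* If $\Pi_xCx=0$ for all $x$, then $C$ is scalar. So the image is non-degenerate. For the global claim we use a volume argument in the spirit of Rantzer [12].

By Lemma 4, the time-$t$ map has Jacobian $\exp(-2\int_0^t\varphi)$. Fix $\varepsilon=1/100$ and let $\mathcal B_t=\{A\in\mathbf{SL}(3):|A|\le e^{\varepsilon t}\}$. The Haar measure of a set is proportional to the volume in $\mathbb R^9$ of the cone joining it to the origin. Hence $\mu(\mathcal B_t)=O(e^{9\varepsilon t})$. Since $\Delta\to0$, every solution satisfies $A(t)\in\mathcal B_t$ for all large $t$.

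Suppose first that $\varphi$ has a negative limit. The Jacobian then eventually exceeds $e^{t/2}$. Consider the initial conditions for which this bound and $A(t)\in\mathcal B_t$ hold for all $t\ge n$. Their measure is $O(e^{9\varepsilon t-t/2})$ for every such $t$, so it is zero. The union over integers $n$ is null.

Suppose next that the limit is $1/2$. Then $\varphi\le1/2$ throughout, so the Jacobian is at least $e^{-t}$. By Lemma 5, $A(t)$ eventually lies in the part of $\mathcal B_t$ where $R$ is within $e^{-(1/2-\varepsilon)t}$ of a rotation determined by $S$. Under $\mu$, the factor $R$ is uniform on the three-dimensional group $\mathbf{SO}(3)$ for each $S$. That part of $\mathcal B_t$ therefore has measure $O(e^{(12\varepsilon-3/2)t})$.

The initial conditions whose solutions lie there for all $t\ge n$ have measure $O(e^{(12\varepsilon-1/2)t})$, which again tends to zero. All remaining solutions converge to $I_3$, by Lemma 4. ∎

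### 4.2 Grayscale Images with Arbitrarily Large Basins

We superpose four great-circle edges of very different contrasts. They behave like the line features of [6], but need no matching. They align one after another, as in Utkin's hierarchy of sliding modes [13].

Let $n_j=e_j$ for $j\le3$, and $n_4=(1,1,1)^\top/\sqrt3$. Let $\nu_j$ be a probability measure on $\mathbb S^2$ with a smooth density that is rotationally symmetric about $n_j$ and supported within a small angle $\eta$ of it. We use the same profile for each $j$. Given weights $\alpha_1\ge\dots\ge\alpha_4>0$, put $\nu=\sum_j\alpha_j\nu_j$ and
$$f_\eta(x)=\sqrt{\tfrac\pi2}\int\operatorname{sign}(n^\top x)\,d\nu(n)=\sqrt{\tfrac\pi2}\sum_{j=1}^4\alpha_jS_\eta(n_j^\top x).\tag{10}$$
The function $S_\eta$ is smooth, and $S_\eta(t)=\pm1$ for $\pm t\ge\eta$. It is nondecreasing, as one sees by averaging over each small circle centred at $n_j$.

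Write $Y=A^\top$ and $\ell_n=Yn/|Yn|$. Let $d$ denote spherical distance, and let $\tau(\ell,n)=\Pi_\ell n/|\Pi_\ell n|$ be minus its gradient in $\ell$. The classical identity $\int\operatorname{sign}(\ell^\top x)\operatorname{sign}(n^\top x)\,dx=1-2d(\ell,n)/\pi$ gives
$$F_\eta=\iint\Big[d(\ell_n,n')-\tfrac12d(\ell_n,\ell_{n'})-\tfrac12d(n,n')\Big]d\nu(n)\,d\nu(n').\tag{11}$$
The dynamics (2) become
$$\dot Y=M^\eta Y,\qquad M^\eta=\iint\big[\tau(\ell_n,n')-\tau(\ell_n,\ell_{n'})\big]\ell_n^\top\,d\nu(n)\,d\nu(n').\tag{12}$$

Put $\ell_j=\ell_{n_j}$. Any three of these four vectors are independent, so a matrix having all four as eigenvectors is scalar. By counting dimensions,
$$C\mapsto(\Pi_{\ell_j}C\ell_j)_{j\le4}\ \text{ is an isomorphism from }\mathfrak{sl}(3)\text{ onto }\textstyle\bigoplus_jT_{\ell_j}\mathbb S^2.\tag{13}$$

**Lemma 6.** *Fix the weights. For all small $\eta$, the image $f_\eta$ is non-degenerate, and its basin contains a neighbourhood $\mathcal O$ of $I_3$ that does not depend on $\eta$.*

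*Proof.* Let $C\in\mathfrak{sl}(3)$ be small and nonzero. Write $S=S_\eta$ and $g_j(t)=n_j^\top e^{tC}x/|e^{tC}x|$. All constants below are independent of $\eta$. We have
$$\frac d{dt}\Big|_{t=1}F_\eta(e^{tC})=\frac\pi2\sum_{i,j}\alpha_i\alpha_j\int\big[S(g_i(1))-S(g_i(0))\big]S'(g_j(1))\,\dot g_j(1)\,dx.$$

For $i\ne j$, write the bracket as $\int_0^1S'(g_i(t))\dot g_i(t)\,dt$. The integrand is supported near the two crossings of the great circles. There $(g_i(t),g_j(1))$ are coordinates with Jacobian bounded below. Since $\int S'=2$, these terms are $O(|C|^2)$.

For $i=j$, replacing $\dot g_j(1)$ by $g_j(1)-g_j(0)$ costs $O(|C|^2)$ and makes the integrand nonnegative. By (13), some $j$ satisfies $|\Pi_{n_j}C^\top n_j|\ge c|C|$. For that $j$, we have $g_j(1)-g_j(0)\ge h$ with $h\asymp|C|$ on a disc of fixed radius centred on its great circle. Using $g_j(1)$ as a coordinate on this disc, its term is at least
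$$ch\int\big[S(g)-S(g-h)\big]S'(g)\,dg=ch\iint_{0<g-g'<h}S'(g)S'(g')\,dg\,dg'.$$

Partition $[-\eta,\eta]$ into at most $1+2\eta/h$ intervals of length at most $h$, and keep only pairs in the same interval. By Cauchy–Schwarz, the double integral is at least $2h/(h+2\eta)$. When $\eta+|C|$ is small, the resulting bound dominates the $O(|C|^2)$ errors. So there is $r>0$ such that
$$\frac d{dt}\Big|_{t=1}F_\eta(e^{tC})\ge\frac{c|C|^2}{\eta+|C|}\qquad\text{whenever }\eta,|C|\le r.$$

This proves non-degeneracy, and shows that $I_3$ is the only critical point with $|C|\le r$. Integrating along rays gives $F_\eta\ge cr$ on $|C|=r$. By (11), $F_\eta(e^C)=O(|C|)$ uniformly in $\eta$. Solutions from a fixed smaller neighbourhood therefore stay in $|C|<r$ and converge to $I_3$. ∎

We now describe the limit of (12) as $\eta\to0$. Let $\bar\tau(\ell,n)=\{\tau(\ell,n)\}$ if $\ell\ne\pm n$, and let it be the closed unit disc in $T_\ell\mathbb S^2$ otherwise. Consider the differential inclusion
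$$\dot Y\in\mathcal M(Y)Y,\qquad\mathcal M(Y)=\sum_j\alpha_j\Big[\sum_i\alpha_i\bar\tau(\ell_j,n_i)-\sum_{i\ne j}\alpha_i\tau(\ell_j,\ell_i)\Big]\ell_j^\top.\tag{14}$$

**Lemma 7.** *There is a closed null set $\mathcal N\subset\mathbf{SL}(3)$ with the following property. For every compact $K$ disjoint from $\mathcal N$, there are weights and a time $T$ such that every solution of (14) starting in $K$ has $Y(T)=I_3$.*

*Proof.* Let $G_j=\{Y:\ell_i=n_i\text{ for }i\le j\}$, so that $G_0=\mathbf{SL}(3)$ and $G_4=\{I_3\}$. Let $P_j$ be the orthogonal projection onto the Lie algebra of $G_j$. It annihilates $pn_i^\top$ whenever $i\le j$ and $p\perp n_i$.

Suppose a solution remains in $G_{j-1}$. Then $P_{j-1}$ fixes $\dot YY^{-1}$ almost everywhere, and removes the outer terms of (14) with index below $j$. In the remaining brackets, the terms with $i<j$ cancel because $\ell_i=n_i$. With $\alpha_5=0$, it follows that wherever $\ell_j\ne\pm n_j$,
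$$\dot YY^{-1}=\alpha_j^2\big[M_j+O(\alpha_{j+1}/\alpha_j)\big],\qquad M_j:=P_{j-1}\big(\tau(\ell_j,n_j)\ell_j^\top\big).\tag{15}$$

Call $\dot Y=M_jY$ the $j$th *reduced flow*. Along it, $d_j:=d(\ell_j,n_j)$ satisfies $\dot d_j=-|M_j|^2$. The matrix $M_j$ depends only on $\ell_j$. By (13), $|M_j|$ is bounded below while $\ell_j\ne\pm n_j$ stays in a compact subset of its $G_{j-1}$-orbit. In that case the flow reaches $G_j$ in finite time. We check this for each stage.

*Stage 1.* Here $|M_1|=1$, so the flow reaches $G_1$ whenever $\ell_1\ne-e_1$. The arrival point is $J(\ell_1)Y$ for a matrix function $J$ that is continuous, and smooth away from $e_1$.

*Stage 2.* Write $\ell_2=(\cos\theta,\sin\theta\cos\psi,\sin\theta\sin\psi)^\top$ with $0<\theta<\pi$. The projection $P_1$ deletes the entries $(2,1)$ and $(3,1)$. In the time variable $ds=\sin\theta\,dt/\sin d_2$, the reduced flow is
$$\theta'=\sin\theta\,(1+\cos^2\theta)\cos\theta\cos\psi,\qquad\psi'=-\sin\psi.$$
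If $\psi\ne\pi$, then $\cos\psi>0$ after a finite time, during which $\theta$ stays away from $0$ and $\pi$. From then on, $\ell_2$ lies in a closed cap of radius less than $\pi/2$ about $e_2$. This cap avoids $\pm e_1$, so the flow reaches $G_2$.

*Stage 3.* On $G_2$, positivity of the determinant gives $d_3<\pi/2$. So $\ell_3$ stays in a compact subset of its orbit, which is the open hemisphere about $e_3$.

*Stage 4.* The group $G_3$ consists of positive diagonal matrices. With $\tau=\tau(\ell_4,n_4)$, the flow satisfies $\frac d{dt}\log Y_{ii}=\tau_i(\ell_4)_i$. For a smallest diagonal entry, $(\ell_4)_i\le1/\sqrt3$, and hence $\tau_i\ge0$. The smallest entry is therefore nondecreasing, and $Y$ stays in a compact set.

Let $\mathcal N$ consist of the matrices with $\ell_1=-e_1$, together with those whose first arrival point has $\psi=\pi$. This set is closed. Where $\ell_1\ne\pm e_1$, the map $Y\mapsto(\ell_1,J(\ell_1)Y)$ is a diffeomorphism onto $(\mathbb S^2\setminus\{\pm e_1\})\times G_1$. So $\mathcal N$ is null.

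It remains to allow for the error term in (15). Let $K_j\subset G_{j-1}$ be a compact set from which the reduced flow reaches $G_j$, and measure time in units of $\alpha_j^{-2}$. There are $d_*,c>0$ such that, for small $\alpha_{j+1}/\alpha_j$, equation (15) gives $\dot d_j\le-c$ whenever $0<d_j\le d_*$. A solution with $d_j\le\delta\le d_*$ thus enters $G_j$ within time $\delta/c$ and never leaves it.

Until $d_j=\delta$, the reduced field is smooth along the reduced trajectories, and Gronwall's inequality applies. In particular, the reduced arrival point depends continuously on the starting point. Choose first $\delta$ and then $\alpha_{j+1}/\alpha_j$ small. All solutions in $G_{j-1}$ starting in $K_j$ then reach $G_j$ in bounded time, inside any prescribed compact neighbourhood $K_{j+1}\subset G_j$ of the reduced arrival points.

Start with $K_1=K$, choose $K_2$ to avoid $\{\psi=\pi\}$, and fix the three ratios in turn. ∎

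**Theorem 3.** *There is a closed null set in $\mathbf{SL}(3)$ such that every compact set $K$ of initial errors avoiding it has the following property. For the window $\mathbb S^2$, some smooth non-degenerate image $f:\mathbb S^2\to[0,1]$ makes every solution starting in $K$ converge to $I_3$.*

*Proof.* The map $E\mapsto Y=E^{-\top}$ is a diffeomorphism, so we may work with $Y$. Take $\mathcal N$, the weights and $T$ from Lemma 7.

The matrices $M^\eta$ are uniformly bounded. If $\eta\to0$ and $Y_\eta\to Y$, every limit point of $M^\eta(Y_\eta)$ lies in $\mathcal M(Y)$. This follows term by term from (12). The only term absent from (14) is the one with $\tau(\ell_n,\ell_{n'})$ where $n,n'$ lie in the same cap. It tends to zero after symmetrising, because
$$\tau(\ell,\ell')\ell^\top+\tau(\ell',\ell)\ell'^\top=O(d(\ell,\ell')).$$

The map $\mathcal M$ is bounded and upper semicontinuous, with compact convex values. For such an inclusion, a uniform limit of approximate solutions is a solution, provided their states and velocities approach the graph of the inclusion uniformly [14, §7].

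Suppose that along a sequence $\eta\to0$, some solution of (12) starting in $K$ fails to converge to $I_3$. By Arzelà–Ascoli, a subsequence converges uniformly on $[0,T]$ to a solution of (14) starting in $K$. By Lemma 7, the limit equals $I_3$ at time $T$. The approximating solutions therefore enter $\mathcal O$, contradicting Lemma 6.

So $f_\eta$ works for all small $\eta$. Shift and scale it into $[0,1]$. ∎

## 5 Conclusion

For generic smooth perspective images and a window in front of the camera, the local theorem of [1] cannot be made almost global. An open set of errors diverges at the fastest order that Proposition 1 allows. On the whole sphere, the same observer converges almost globally for an explicit colour image, and the basins of smooth grayscale images exhaust the group up to a null set.

Three questions are not settled here. Theorem 1 leaves room for exceptional perspective images. Its trapping region is not claimed to lie near the identity, or to preserve the orientation of the window. The image in Theorem 3 depends on the compact set, and we do not know whether a single smooth grayscale image gives almost global convergence.
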